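\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\Risk}{\mathcal R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\Cr}{Cr}
\DeclareMathOperator{\logit}{logit}

\title{Kinks and Plateaus: Limits of Layer Pooling in Binary Multilayer Latent Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooling $T$ network layers on $n$ nodes is expected to reduce the uniform error of the shared latent positions to the oracle rate $\sqrt{\log n/(nT)}$. We show that a single kink in a known link function limits this gain. We consider binary edges with an increasing link that is smooth except for one jump in its $s$th derivative, $s\ge2$. The parameters are bounded and well conditioned, the ranks are fixed with sender dimension at least two, and $\log^2n\le T\le n^{O(1)}$. For every such link, the oracle rate ends at $T=n^{2s-1+o(1)}$ under the low-rank degree effects of Liu, Xu and Zhang (2026), and at $T=n^{s-1+o(1)}$ under unrestricted degree effects. For the Laplace link these thresholds are $n^3$ and $n$. Once $T$ exceeds the threshold by a power of $n$, the minimax risk stalls at $N^{-s/2}\exp\{-c_n(\log n)^{1/3}\}$ with $c_n\asymp1$, where $N=n^2$ and $N=n$, respectively. We prove this rate for $T\le n^{4s-2}$ in the first model and for all polynomial $T$ in the second. The cube root comes from rational approximation with a denominator bounded from below, which gives both the lower bound and an estimator that attains it.
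\end{abstract}

\section{Introduction}

A multilayer network records several relations, or one relation at several times, on a common set of nodes. Latent space models describe such data by node positions that all layers share, together with connection matrices and degree effects that belong to a single layer \citep{zhang2020,he2025,liu2026,xie2026}. With $n$ nodes and $T$ layers, each position enters about $nT$ edges. If all other parameters were known, the positions could be estimated uniformly at the oracle rate $\sqrt{\log n/(nT)}$.

Existing guarantees reach this rate only when $T$ is restricted. \citet{liu2026} allow general edge distributions with four bounded log-likelihood derivatives and impose a factor structure on the degree effects. Their unfolding estimator has uniform error of order $\log n\,\{(nT)^{-1/2}+T^\delta n^{-1+2\delta}\}$ for small $\delta>0$. They obtain normal limits for the positions when $T^{1+\epsilon}\ll n$ and, through another unfolding, when $n^{1+\epsilon}\ll T\ll n^{3-\epsilon}$. With unrestricted degree effects, \citet{he2025} obtain squared Frobenius error $\max(1/T,1/n)$, up to logarithms, in a Poisson model. \citet{xie2026} obtain oracle limits for a one-step estimator under smooth likelihoods when $T^2\log^2n\ll n$.

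These restrictions reflect the incidental parameter problem of \citet{neyman1948}, since every new layer brings new nuisance parameters. For smooth likelihoods, the resulting bias can be reduced to high order \citep{waterman1996,mackey2018,dhaene2023,bonhomme2024}. Classical impossibility results, such as that of \citet{chamberlain2010}, keep the number of observations per nuisance parameter fixed, whereas here it is of order $n$ or $n^2$. It is therefore unclear whether a polynomial limit on $T$ is ever needed. \citet{liu2026} attribute their condition $T^{1+\epsilon}\ll n$ to the choice of unfolding, and they describe the factor structure as a convenience for estimation.

In this paper, we show that there is an intrinsic limit on $T$ and that the factor structure changes it. One point of nonsmoothness is enough. Consider binary edges whose known link has a single jump in its $s$th derivative, with bounded and well-conditioned parameters, sender dimension at least two, and $\log^2n\le T\le n^{O(1)}$. The table gives the minimax uniform error. In it, $\eta>0$ is arbitrary and $c_n\asymp1$.

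\begin{center}
\begin{tabular}{lll}
\toprule
Degree effects & Number of layers & Minimax risk\\
\midrule
Low rank & $T\le n^{2s-1-\eta}$ & $\asymp\sqrt{\log n/(nT)}$\\
 & $n^{2s-1+\eta}\le T\le n^{4s-2}$ & $n^{-s}\exp\{-c_n(\log n)^{1/3}\}$\\
Unrestricted & $T\le n^{s-1-\eta}$ & $\asymp\sqrt{\log n/(nT)}$\\
 & $T\ge n^{s-1+\eta}$ & $n^{-s/2}\exp\{-c_n(\log n)^{1/3}\}$\\
\bottomrule
\end{tabular}
\end{center}

These rates hold for each individual link with a kink. The Laplace link has $s=2$, and some links with $s=5$ satisfy the regularity conditions of \citet{liu2026}. For low-rank degree effects and $T>n^{4s-2}$, we prove that the oracle rate still fails, but we do not determine the minimax rate.

For the lower bound, we use the duality between approximation and indistinguishable priors, as developed for nonsmooth functionals by \citet{lepski1999}, \citet{cai2011} and \citet{wu2016}. In those works the relevant approximation is polynomial. Here it is rational, because an estimating equation for a common parameter may be multiplied by a positive weight that depends on the nuisance parameter. The weight cannot be too small, or the signal is lost in the noise. Lemma~\ref{lem:rational} determines the effect of this constraint.

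For the upper bound, we first correct the bias by Taylor expansion with independent subsamples, in the spirit of \citet{nemirovski2000} and \citet{bonhomme2024}. We then reweight small submatrices by the denominators of the rational functions of \citet{newman1964}. The submatrices eliminate the degree effects, much as the tetrads of \citet{graham2017} do.

Section~\ref{sec:method} presents the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the appendices.

\subsection{Notation and preliminaries}

Write $[n]=\{1,\dots,n\}$ and $v_+=\max(v,0)$. Let $\ee_i$ be the $i$th coordinate vector, $\one$ the vector of ones, and $J=I_n-\one\one^\top/n$. For a matrix $M$, $\|M\|_{2\to\infty}$ is the largest Euclidean norm of a row, $M_I$ consists of the rows in $I$, and $\rms(M)$ is the root mean square of the entries. The \emph{coefficient norm} of a polynomial is the sum of the absolute values of its coefficients. Positive constants $c,C$ may change between lines. They depend only on the link, the ranks and the constants $C_0,A,\eta$ below.

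\section{Model and Method}\label{sec:method}

\subsection{Multilayer latent space model with a kink}

For $i,j\in[n]$ and $t\in[T]$, we observe independent edges
\begin{equation}\label{eq:model}
y_{ijt}\sim\mathrm{Bernoulli}\{F(x_{ijt})\},\qquad
X_t=(x_{ijt})_{n\times n}=\Theta\Lambda_t\Phi^\top+\beta_t\one^\top+\one\alpha_t^\top .
\end{equation}
The rows $\theta_i\in\R^{k_1}$ of $\Theta$ and $\phi_j\in\R^{k_2}$ of $\Phi$ are the sender and receiver positions. The link $F$ and the ranks are fixed and known.

\begin{assumption}\label{as:link}
For an integer $s\ge2$, the link $F:\R\to(0,1)$ is $s-1$ times continuously differentiable, with $F'>0$. For some $x_0$, it is infinitely differentiable on $(-\infty,x_0]$ and on $[x_0,\infty)$, and
\[
\kappa:=\{F^{(s)}(x_0+)-F^{(s)}(x_0-)\}/s!\ne0 .
\]
\end{assumption}

\begin{remark}\label{rk:examples}
The Laplace distribution function satisfies Assumption~\ref{as:link} with $s=2$. It does not satisfy the likelihood conditions in Assumption~2 of \citet{liu2026}. A link that satisfies both, with $s=5$, is given by $\logit F(x)=x+\tau x_+^5\chi(x)$. Here $\chi$ is smooth and compactly supported with $\chi(0)=1$, and $\tau>0$ is small. Indeed, $\log F$ and $\log(1-F)$ then have four continuous derivatives, and their second derivatives remain negative.
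\end{remark}

\subsection{Identifiability and parameter spaces}

\begin{assumption}\label{as:par}
For a constant $C_0$:
\begin{enumerate}
\item $\Theta^\top\Theta=nI_{k_1}$, $\Phi^\top\Phi=nI_{k_2}$, $\Theta^\top\one=0$ and $\Phi^\top\one=0$. All of $\|\theta_i\|$, $\|\phi_j\|$, $\|\Lambda_t\|$, $|\alpha_{jt}|$ and $|\beta_{it}|$ are at most $C_0$.
\item The eigenvalues of $T^{-1}\sum_t\Lambda_t\Lambda_t^\top$ and $T^{-1}\sum_t\Lambda_t^\top\Lambda_t$ are at least $1/C_0$.
\item The $\beta_t$ lie in a $k_\beta$-dimensional space orthogonal to $\Theta$, and the $\alpha_t$ lie in a $k_\alpha$-dimensional space orthogonal to $\Phi$, where $k_\alpha,k_\beta\ge1$. The matrices $(n^2T)^{-1}\sum_tX_tX_t^\top$ and $(n^2T)^{-1}\sum_tX_t^\top X_t$ have ranks $k_1+k_\beta+1$ and $k_2+k_\alpha+1$. For each of them, the positive eigenvalues and the gaps between them are at least $1/C_0$, and the corresponding unit eigenvectors have entries bounded by $C_0/\sqrt n$.
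\end{enumerate}
\end{assumption}

The \emph{factor model} imposes all three conditions. It is a uniform version of the parameter space in Assumption~1 of \citet{liu2026}, whose diagonality constraints can be met by rotating $\Theta$ and $\Phi$. The \emph{free model} imposes only the first two. Set
\[
N=\begin{cases}n^2&\text{in the factor model},\\ n&\text{in the free model},\end{cases}
\qquad T_*=N^s/n .
\]
Thus $N$ is the order of the number of edges per layer-specific parameter. Since $JX_tJ=\Theta\Lambda_t\Phi^\top$, both models identify $\Theta$ up to rotation. In each model we study
\[
\Risk_{n,T}=\inf_{\widehat\Theta}\sup\E\dist(\widehat\Theta,\Theta),\qquad
\dist(\widehat\Theta,\Theta)=\min_{R^\top R=I_{k_1}}\|\widehat\Theta-\Theta R\|_{2\to\infty},
\]
where the supremum is over the parameter space. Results for $\Phi$ follow by transposition. Lower bounds for this loss also hold when $R$ is restricted to sign changes.

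\subsection{Estimation}

Given a pilot estimate $\tilde x$ of an entry $x$, the working response $\tilde x+\{y-F(\tilde x)\}/F'(\tilde x)$ has mean $x+Q$, where $Q$ is a known function of $x-\tilde x$. Polynomials in $x-\tilde x$ can be estimated with little bias from other edges of the same layer. Taylor expansion therefore removes $Q$ up to about $N^{-s/2}$.

To go further, we approximate $Q$ by a ratio $p/q$ and multiply the estimating equation by $q$. The weight $q$ differs between edges, which would spoil the cancellation of the degree effects. We therefore use contrasts supported on a bounded number of edges and weight each contrast by the product of its denominators.

\begin{algorithm}[ht]
\caption{Estimating latent positions by rational reweighting.}\label{alg}
\begin{algorithmic}[1]
\Require The edges, the link, the ranks, and the constants $C_0,A,\eta$.
\State Split the layers at random into $6s+2$ folds of nearly equal size.
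\State On the first fold, compute initial loadings by convex fitting (Appendix~\ref{app:init}).
\State On each of the next $6s$ folds, estimate second moments from Taylor-corrected responses, and update the loadings by eigendecomposition (Appendix~\ref{app:iter}).
\State If $T\ge T_*n^\eta$, correct each row using rationally weighted contrasts on the last fold, then center and normalize (Appendix~\ref{app:rational}).
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}

Throughout, $A,\eta>0$ are fixed, $\log^2n\le T\le n^A$, and $n$ is sufficiently large.

\subsection{Lower bound for the latent positions}

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{as:link} holds, $k_1\ge2$, and $C_0$ is large enough in terms of the ranks and $x_0$. Then
\[
\Risk_{n,T}\ge c\sqrt{\frac{\log n}{nT}}+e^{-C(\log n)^{1/3}}\times
\begin{cases}\min\{n^{-s},(n^2T)^{-1/4}\}&\text{in the factor model},\\ n^{-s/2}&\text{in the free model}.\end{cases}
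\]
\end{theorem}

To see the mechanism, take one column of one layer in the free model. Let its degree effect be $x_0+v/\sqrt n$ with $|v|\le1$, and suppose that exactly one of its edges lies near the kink. The likelihood is affine in the probability $p$ of that edge. Up to a negligible error, every test therefore has expectation $f(v)+g(v)p$, where $f$ and $g$ are polynomials bounded on the complex unit disc. To detect a small shift in $p$ whatever the value of $v$, a ratio of such polynomials must pass between the shifted and unshifted curves. Its denominator must also be large enough to be seen in $nT$ repetitions. The next lemma says when this is possible.

\begin{lemma}\label{lem:rational}
\begin{enumerate}
\item Let $L\ge1$. Let $f,g$ be real polynomials of any degree, bounded by one on the complex unit disc, with $|g|\ge e^{-L}$ on $[-1,1]$. Then, for a constant $C$ depending only on $s$,
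\[
\sup_{-1\le v\le1}|v_+^s-f(v)/g(v)|\ge\exp(-CL^{1/3}).
\]
\item For every integer $k\ge3$, there are real polynomials $p,q$ of degree at most $k^2+s$ and coefficient norm at most $e^{k^3}$ such that $q\ge1$ and $|v_+^s-p/q|\le3e^{-k}$ on $[-1,1]$.
\end{enumerate}
\end{lemma}

\begin{remark}
Part 2 is the construction of \citet{newman1964}, with the size of the denominator recorded. Part 1 shows that its tradeoff is optimal up to the constant in the exponent. The proof is motivated by the clustering of poles near a singularity, as described by \citet{trefethen2021}. It is applied with $L\asymp\log n$.
\end{remark}

\subsection{Upper bound and minimax rates}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as:link} holds. In either model, uniformly over the parameter space:
\begin{enumerate}
\item The estimator $\widetilde\Theta$ from steps 1--3 of Algorithm~\ref{alg} satisfies
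\[
\E\dist(\widetilde\Theta,\Theta)\le C\Big\{\sqrt{\frac{\log n}{nT}}+\frac{\log^{2s}n}{N^{s/2}}\Big\}.
\]
\item If $T\ge T_*n^\eta$, the estimator $\widehat\Theta$ from step 4 satisfies
\[
\E\dist(\widehat\Theta,\Theta)\le N^{-s/2}e^{-c(\log n)^{1/3}} .
\]
\end{enumerate}
\end{theorem}

Combining the two theorems gives the following.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}, the following hold in both models.
\begin{enumerate}
\item If $T\le T_*n^{-\eta}$, then $\Risk_{n,T}\asymp\sqrt{\log n/(nT)}$.
\item If $T\ge T_*n^\eta$, then $\Risk_{n,T}\ge n^c/\sqrt{nT}$.
\item If $T\ge T_*n^\eta$, and in the factor model also $T\le n^{4s-2}$, then
\[
N^{-s/2}e^{-C(\log n)^{1/3}}\le\Risk_{n,T}\le N^{-s/2}e^{-c(\log n)^{1/3}} .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
Consider the link with $s=5$ in Remark~\ref{rk:examples}. The term $T^\delta n^{-1+2\delta}$ in the uniform bound of \citet{liu2026} can be lowered to $n^{-5+o(1)}$, for the loss up to rotation. The exponent 5 cannot be improved for $n^{9+\eta}\le T\le n^{18}$. In particular, their assumptions do not imply that any estimator has the oracle rate for all polynomial $T$.
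\end{remark}

\begin{remark}
For the Laplace link and $n^{1+\eta}\le T\le n^{3-\eta}$, the oracle rate is attainable in the factor model and unattainable in the free model. In the factor model, increasing $T$ from $n^{3+\eta}$ to $n^6$ reduces the minimax risk by only a factor $n^{o(1)}$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

In binary multilayer latent space models, one kink in the link places a polynomial limit on the number of layers that can be pooled at the oracle rate. The limit depends on the order of the kink and on the structure of the degree effects. Beyond it, in the ranges of Corollary~\ref{cor}, the risk is governed by rational approximation.

Several questions remain. We have not determined the constant multiplying $(\log n)^{1/3}$, or the rate in the factor model for $T>n^{4s-2}$. Our lower bound does not cover $k_1=1$. Algorithm~\ref{alg} is designed to establish a rate, and we have not studied its limiting distribution or its numerical performance.

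\appendix

\section{Proof of Lemma~\ref{lem:rational}}

\emph{Part 1.} Let $\tau$ be the approximation error. We may assume $\tau<1$. For $u\ge0$, put
\[
\Psi(u)=\log\max_{|z|=e^{-u}}\max\{|f(z)|,|g(z)|\}.
\]
By the maximum principle, $\Psi$ is nonincreasing and $-L\le\log|g(0)|\le\Psi\le0$.

Fix an integer $u\ge1$ and consider the annulus $e^{-u-1}\le|z|\le e^{-u+1}$. Let $H$ be the affine function of $\log|z|$ that agrees with $\Psi(-\log|z|)$ on the two boundary circles. Since $H$ is harmonic, $|f|,|g|\le e^H$ on the annulus. The subharmonic functions
\[
\log|f|-H\qquad\text{and}\qquad\log(|f-z^sg|/2)-H
\]
are therefore nonpositive there. The first is at most $\log\tau$ on the negative real segment, and the second is at most $\log\tau$ on the positive real segment.

Slit the annulus along one of these segments. On the circle $|z|=e^{-u}$, the harmonic measure of the slit is at least some $\omega>0$. By scale invariance, $\omega$ is an absolute constant. The maximum principle in the slit annulus gives
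\[
|f|\le\tau^\omega e^H,\qquad|f-z^sg|\le2\tau^\omega e^H\qquad\text{on }|z|=e^{-u}.
\]
Hence $\max\{|f|,|g|\}\le3e^{su}\tau^\omega e^H$ on this circle, where $H=\{\Psi(u-1)+\Psi(u+1)\}/2$. That is,
\[
\Psi(u-1)-2\Psi(u)+\Psi(u+1)\ge2\{\omega\log(1/\tau)-su-\log3\}.
\]
Multiply by $u$ and sum over $1\le u\le\ell$. The left side becomes
$\Psi(0)-\Psi(\ell)+\ell\{\Psi(\ell+1)-\Psi(\ell)\}\le L$. Thus
\[
\omega\log(1/\tau)\le s\ell+\log3+L/\ell^2 .
\]
Taking $\ell=\lceil L^{1/3}\rceil$ proves part 1.

\emph{Part 2.} Let $Z(v)=\prod_{l=0}^{k^2-1}(v+e^{-l/k})$. \citet{newman1964} proved that
\[
\Big||v|-v\,\frac{Z(v)-Z(-v)}{Z(v)+Z(-v)}\Big|\le3e^{-k}\qquad\text{on }[-1,1].
\]
Take $p(v)=v^sZ(v)/\{2Z(0)\}$ and $q(v)=\{Z(v)+Z(-v)\}/\{2Z(0)\}$. The error bound follows from $v_+^s=v^{s-1}(v+|v|)/2$. The polynomial $q$ is even with nonnegative coefficients, so $q\ge q(0)=1$. Both coefficient norms are at most $Z(1)/Z(0)\le2^{k^2}e^{k^3/2}\le e^{k^3}$. \qed

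\section{Proof of Theorem~\ref{thm:lower}}

Let $w=n^{-1/2}$ in the free model. In the factor model, let $w=c_1\min\{n^{-1},(n^2T)^{-1/(4s)}\}$, with a small constant $c_1$ chosen below. Put
\[
L=(A+s+3)\log n,\qquad\delta_*=w^s\exp(-C_1L^{1/3}).
\]
By Assumption~\ref{as:link}, uniformly over $v\in[-1,1]$,
\begin{equation}\label{eq:taylor}
F(x_0+wv)=P(v)+\kappa w^sv_+^s+O(w^{s+1}),
\end{equation}
where $P$ is a polynomial of degree at most $s$ with $|P-F(x_0)|\le Cw$ on the unit disc.

\subsection{The priors}

\begin{lemma}\label{lem:priors}
If $C_1$ is large enough, then for each $\sigma\in\{+1,-1\}$ there are probability measures $\pi_0^\sigma,\pi_1^\sigma$ on $[-1,1]$ such that
\[
\Big|\int\{f(v)+g(v)F(x_0+wv+\sigma\delta_*)\}\,d\pi_1^\sigma-\int\{f(v)+g(v)F(x_0+wv)\}\,d\pi_0^\sigma\Big|\le e^{-L}
\]
for all real polynomials $f,g$ bounded by one on the unit disc.
\end{lemma}

\begin{proof}
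Write $F_0(v)=F(x_0+wv)$ and $F_1(v)=F(x_0+wv+\sigma\delta_*)$. The difference of the integrals is linear in $(f,g)$, which ranges over a symmetric convex set. It is affine and weakly continuous in the pair of measures, which ranges over a compact convex set. By the minimax theorem of \citet{fan1953}, the minimum over measures and the supremum over $(f,g)$ can be interchanged. So if the lemma fails, some admissible $f,g$ satisfy
\[
\min_{[-1,1]}(f+gF_1)>a+e^{-L},\qquad a:=\max_{[-1,1]}(f+gF_0)\in[-2,2].
\]
Then $g(F_1-F_0)>e^{-L}$, and hence $|g|>e^{-L}$. Moreover, $(a-f)/g$ lies between $F_0$ and $F_1$, so it is within $C\delta_*$ of $F_0$.

Set $\tilde f=(a-f-gP)/(\kappa w^s)$. By \eqref{eq:taylor},
\[
\sup_{[-1,1]}|\tilde f/g-v_+^s|\le C\{\exp(-C_1L^{1/3})+w\}.
\]
On the unit disc, $|\tilde f|\le Cw^{-s}\le e^L$. Apply Lemma~\ref{lem:rational} to $e^{-L}\tilde f$ and $e^{-L}g$, with $2L$ in place of $L$. It shows that the left side is at least $\exp\{-C(2L)^{1/3}\}$. Since $w\le n^{-1/2}$, this is a contradiction when $C_1$ and $n$ are large.
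\end{proof}

\subsection{The hypotheses}

Let $m_0=\lfloor n/\{8(k_1+k_2+k_\alpha+k_\beta)\}\rfloor$, taking $k_\alpha=k_\beta=1$ in the free model. Call a vector \emph{balanced} if it has $m_0$ entries equal to $1$, $m_0$ entries equal to $-1$, and all others zero. Put $d=\ee_1-\ee_2$ in the factor model and $d=\ee_1$ in the free model.

Let $\vartheta_1$ be a centered vector that vanishes on the support of $d$, equals $1$ on $\lfloor n/2\rfloor$ nodes, and takes a common value $-1+O(1/n)$ on the rest. Choose balanced vectors $\vartheta_2^\circ,\vartheta_3,\dots,\vartheta_{k_1},u_1^\beta,\dots,u_{k_\beta}^\beta$ with disjoint supports inside $\{\vartheta_1=1\}$, and set $\vartheta_2=\vartheta_2^\circ+d$. On the receiver side, choose balanced vectors $\varphi_1,\dots,\varphi_{k_2},u_2^\alpha,\dots,u_{k_\alpha}^\alpha$ with disjoint supports. Let $u_1^\alpha$ be the indicator of the support $\mathcal J$ of $\varphi_1$.

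Each layer has one of finitely many types, and each type occurs in a fixed positive proportion, up to rounding. The \emph{passive} types have $X_t$ equal to
\[
\vartheta_2\varphi_l^\top\ (l\le k_2),\quad\vartheta_l\varphi_1^\top\ (3\le l\le k_1),\quad u_l^\beta\one^\top\ (l\le k_\beta),\quad\one(u_l^\alpha)^\top\ (l\le k_\alpha).
\]
The \emph{active} type has
\begin{equation}\label{eq:active}
X_t=(\vartheta_1+\delta d+\lambda_t\vartheta_2)\varphi_1^\top+\one\alpha_t^\top,\qquad
\alpha_{jt}=(x_0+\mu_{jt})1\{j\in\mathcal J\}.
\end{equation}
Under hypothesis $h\in\{0,1\}$, set $\delta=h\delta_*$ and draw the following variables independently.
\begin{itemize}
\item In the factor model, draw $v_t^\pm\sim\pi_h^\pm$, define $\mu_t,\lambda_t$ by $\mu_t\pm\lambda_t=wv_t^\pm$, and set $\mu_{jt}=\mu_t$.
\item In the free model, draw $v_{jt}\sim\pi_h^{\sigma}$ with $\sigma=(\varphi_1)_j$, and set $\mu_{jt}=wv_{jt}$ and $\lambda_t=0$.
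\end{itemize}

\emph{Every realization satisfies Assumption~\ref{as:par}.} Take $\Theta$ to be a normalized basis of the span of $J(\vartheta_1+\delta d),J\vartheta_2,\dots,J\vartheta_{k_1}$, and $\Phi$ a normalized basis of the span of the $\varphi_l$. In the factor model these vectors are already centered. In the free model their means are absorbed into $\alpha_t$. The vectors are bounded and asymptotically orthogonal, with lengths of order $\sqrt n$. Conditions 1 and 2 follow. In the factor model, the orthogonality requirements in condition 3 hold exactly.

It remains to check the two matrices in condition 3. Up to $o(1)$, the first is diagonal in the basis formed by the $\vartheta_l$, the $u_l^\beta$ and $\one$. Its eigenvalues are positive and are pairwise different linear forms in the proportions. The same is true of the second matrix on the $\varphi_l$ and on the $u_l^\alpha$ with $l\ge2$. Its remaining block has the form $\{a\,u_1^\alpha(u_1^\alpha)^\top+b\,\one\one^\top\}/n$ with $a,b>0$. Since $u_1^\alpha$ and $\one$ are neither parallel nor orthogonal, this block has two distinct positive eigenvalues. Both increase strictly with $b$, and the proportions that determine $b$ enter no other eigenvalue of the second matrix. A generic choice of proportions therefore separates all eigenvalues. The eigenvector bound follows from the boundedness of the basis vectors.

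\emph{The hypotheses are separated.} Let $\Theta_0,\Theta_1$ be the sender matrices under the two hypotheses. Put $r=\ee_1-(\Theta_0\Theta_0^\top\ee_1+\one)/n$. Then $r$ is orthogonal to $\Theta_0$ and $\one$, and $r-\ee_1$ has entries $O(1/n)$. Write $J(\vartheta_1+\delta_*d)=\Theta_1\gamma$, where $\|\gamma\|\le C$. For every orthogonal $R$,
\begin{equation}\label{eq:sep}
\delta_*/2\le|\delta_*r^\top d|=|r^\top(\Theta_1-\Theta_0R)\gamma|\le C\|\Theta_1-\Theta_0R\|_{2\to\infty}.
\end{equation}

\subsection{The hypotheses cannot be distinguished}

In the factor model, a \emph{unit} consists of all edges of one active layer in the columns $\mathcal J$. In the free model, it consists of one such column. Each unit has at most $N$ edges. The units are independent under both mixtures, and the remaining edges have the same law under both.

Call an edge of a unit \emph{critical} if its row lies in the support of $d$. In the factor model, a unit has two classes of $2m_0$ critical edges, with probabilities $p^\pm=F(x_0+wv^\pm\pm\delta)$. In the free model it has one critical edge, with probability $F(x_0+wv+\sigma\delta)$.

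Every other edge of the unit has index $x_0\pm1+o(1)$, which does not involve $\delta$. Its probability is a smooth function of $wv$, where $v=(v^+,v^-)$ in the factor model. Replace this function by its Taylor polynomial of a large fixed degree $K_0$. This changes the law of all the data by at most $Cn^2Tw^{K_0+1}=o(1)$ in total variation.

Fix a unit with edge probabilities $p_e$, and let $\E_h$ denote expectation over the prior under hypothesis $h$. Define $\bar p_e$ by $\logit\bar p_e=\E_0\logit p_e$. Relative to the product law $\bar{\mathbb P}$ with these probabilities, the likelihood is
\[
\mathcal L=\prod_e\{1+(p_e-\bar p_e)\chi_e\},\qquad\chi_e=\frac{y_e-\bar p_e}{\bar p_e(1-\bar p_e)}.
\]
We always have $|p_e-\bar p_e|\le Cw$. For noncritical edges this also holds for complex $v$ in the unit polydisc. By Jensen's inequality, for every value of the data,
\begin{equation}\label{eq:jensen}
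\log\E_0\mathcal L\ge\E_0\log\mathcal L\ge-\tfrac18\sum_e\mathrm{Var}_0(\logit p_e)\ge-CNw^2\ge-C .
\end{equation}

Let $\|\cdot\|_2$ be the norm of $L^2(\bar{\mathbb P})$. It is multiplicative over disjoint sets of edges. The noncritical factor of $\mathcal L$ is thus a polynomial in $v$ with norm at most $e^{CNw^2}\le C$ on the polydisc.

In the factor model, let $\mathcal L^\pm(p)$ be the factor of a critical class with common probability $p$. Its norm is at most $C$ for complex $p$ within $n^{-1/2}$ of $\bar p_e$. By Cauchy's estimates, its first two derivatives have norms $O(\sqrt n)$ and $O(n)$ within $Cw$ of $\bar p_e$. By \eqref{eq:taylor}, $|p^\pm-P(v^\pm)|\le Cw^s$. Replace each $\mathcal L^\pm(p^\pm)$ by its first-order expansion at $P(v^\pm)$, and call the resulting product $\widetilde{\mathcal L}$. Then
\[
\|\mathcal L-\widetilde{\mathcal L}\|_2\le Cnw^{2s}.
\]
In the free model, take $\widetilde{\mathcal L}=\mathcal L$.

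In both models, $\widetilde{\mathcal L}$ is affine in each critical probability. Its coefficients are polynomials in $v$ with norm at most $Cn$ on the polydisc. Take its inner product with any real function of norm one, and apply Lemma~\ref{lem:priors} to one coordinate of $v$ at a time. This gives $\|\E_1\widetilde{\mathcal L}-\E_0\widetilde{\mathcal L}\|_2\le Cne^{-L}$.

By \eqref{eq:jensen}, the chi-square divergence between the two laws of a unit is at most $C\|\E_1\mathcal L-\E_0\mathcal L\|_2^2$. Summing over units bounds the Kullback--Leibler divergence between the mixtures by
\[
CTn^2(w^{4s}+e^{-2L})\le Cc_1^{4s}+o(1)
\]
in the factor model, and by $CTn^3e^{-2L}=o(1)$ in the free model. For small $c_1$, the total variation distance between the original mixtures is at most $1/2$. Le Cam's two-point inequality and \eqref{eq:sep} now give $\Risk_{n,T}\ge c\delta_*$.

\subsection{The oracle term}

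In \eqref{eq:active}, set $\mu_{jt}=\lambda_t=0$. Replace $d$ in the term $\delta d$ by $\ee_i-\ee_{i'}$, where $(i,i')$ ranges over at least $n/5$ disjoint pairs in $\{\vartheta_1<0\}$. These parameters are admissible as before. The argument for \eqref{eq:sep}, with $\ee_i$ in place of $\ee_1$, shows that they are pairwise $c\delta$-separated. Their pairwise Kullback--Leibler divergences are at most $CnT\delta^2$. Take $\delta$ to be a small multiple of $\sqrt{\log n/(nT)}$. Fano's inequality gives $\Risk_{n,T}\ge c\delta$. Averaging the two lower bounds proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Conventions and two tools}

``With high probability'' means with probability $1-O(n^{-a})$, for a fixed $a$ as large as needed. All union bounds below are over polynomially many events. Our outputs satisfy $\widehat\Theta^\top\widehat\Theta=nI_{k_1}$, and we return an arbitrary such matrix if a step is undefined. The loss is then at most $C\sqrt n$, so it suffices to prove the bounds with high probability.

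Let $\iota=0$ in the factor model and $\iota=1$ in the free model. In both,
\[
X_t=UC_tV^\top+\iota(\beta_t\one^\top+\one\alpha_t^\top),\qquad U=(U_0,\one),\quad V=(V_0,\one),
\]
where $U/\sqrt n$ and $V/\sqrt n$ have orthonormal columns, and the $C_t$ and the rows of $U,V$ are bounded. In the free model, take $U_0=\Theta$ and $V_0=\Phi$. In the factor model, let $U,V$ span the ranges of the two matrices in condition 3. By the rank conditions, these ranges contain $(\Theta,\one)$ and $(\Phi,\one)$.

For a fold $\mathcal T$ and $M\in\{I_n,J\}$, define
\[
\Gamma_M=\frac1{n|\mathcal T|}\sum_{t\in\mathcal T}JX_tMX_t^\top J .
\]
Then $\Gamma_J=\Theta G\Theta^\top$ in both models, and $\Gamma_{I_n}=U_0G'U_0^\top$ in the factor model. Here $G$ and $G'$ are averages over $\mathcal T$ of bounded matrices, whose averages over all layers have eigenvalues at least $1/C_0$. Since $T\ge\log^2n$, Hoeffding's inequality for sampling without replacement shows that, with high probability, their eigenvalues lie in $[c,C]$ on every fold. We condition on such folds. The same statements hold on the receiver side.

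Call $(\widetilde U,\widetilde V)$ \emph{$\epsilon$-accurate} if both last columns equal $\one$, and $\|\widetilde U-UR\|_{2\to\infty}$ and $\|\widetilde V-VR'\|_{2\to\infty}$ are at most $\epsilon$ for some orthogonal $R,R'$.

\emph{Eigenvectors.} Suppose a symmetric $\widetilde\Gamma$ is entrywise within $\epsilon=o(1)$ of $U_0GU_0^\top$, where $G$ has eigenvalues in $[c,C]$. Let $\widetilde U_0$ be $\sqrt n$ times its leading eigenvectors. The Davis--Kahan theorem gives $\|\widetilde U_0-U_0R\|_F\le C\sqrt n\,\epsilon$ for an orthogonal $R$. Hence $U_0^\top\widetilde U_0/n=R+O(\epsilon)$ and $\widetilde G:=\widetilde U_0^\top\widetilde\Gamma\widetilde U_0/n^2=R^\top GR+O(\epsilon)$. Reading $\widetilde U_0=\widetilde\Gamma\widetilde U_0\widetilde G^{-1}/n$ row by row yields
\begin{equation}\label{eq:eig}
\|\widetilde U_0-U_0R\|_{2\to\infty}\le C\epsilon .
\end{equation}
The same argument applies to $\Theta$ and $V_0$.

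\emph{Convex fits.} Consider a set of edges with index vector $x$, and a compact convex set $\mathcal K$ of vectors with bounded entries. The \emph{fit} $\hat x$ maximizes $\sum_e(y_ex'_e-\int_0^{x'_e}F)$ over $x'\in\mathcal K$. For any $x^\circ\in\mathcal K$, the first-order condition gives
$\langle F(\hat x)-F(x^\circ),\hat x-x^\circ\rangle\le\langle y-F(x^\circ),\hat x-x^\circ\rangle$.
Since $c\le F'\le C$ on bounded sets,
\begin{equation}\label{eq:basic}
\|\hat x-x^\circ\|^2\le C\{\|x^\circ-x\|^2+|\langle y-F(x),\hat x-x^\circ\rangle|\}.
\end{equation}
Suppose $\mathcal K$ lies in a translate of a fixed subspace whose orthogonal projection has diagonal entries at most $\lambda$. By Hoeffding's inequality, every coordinate of the projected noise is $O(\sqrt{\lambda\log n})$ with high probability. Then \eqref{eq:basic} gives
\begin{equation}\label{eq:fit}
\rms(\hat x-x)\le C\{\rms(x^\circ-x)+\sqrt{\lambda\log n}\}.
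\end{equation}

\subsection{Initial loadings}\label{app:init}

Fix a layer of the first fold and a row $i$, and omit $t$. Fit the other rows $X_{-i}$ over matrices with entries bounded by $C$ and nuclear norm at most $Cn$, as in \citet{davenport2014}. The truth is feasible, and the noise matrix has operator norm $O(\sqrt n)$ with high probability. So \eqref{eq:basic} gives $\|\widehat X-X_{-i}\|_F^2\le Cn^{3/2}$.

Row $i$ equals $a^\top X_{-i}+\mu\one^\top$, where $a=U_{-i}(U_{-i}^\top U_{-i})^{-1}U^\top\ee_i$ has entries $O(1/n)$ and $\mu$ is bounded. Fit this row over
\[
\{a^\top\widehat X+\mu\one^\top:\|a\|_\infty\le C/n,\ |\mu|\le C\}.
\]
This set contains a point at squared distance $O(\sqrt n)$ from the truth. The noise in row $i$ is independent of $\widehat X$. Its inner products with $\one$ and with all rows of $\widehat X$ are therefore $O(\sqrt{n\log n})$ with high probability. By \eqref{eq:basic}, the fitted row has root mean square error $O\{(\log n/n)^{1/4}\}$.

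Substituting the fitted rows into $\Gamma_M$ gives an entrywise error of the same order. Repeat this for the columns and apply \eqref{eq:eig}. The result is an $n^{-1/5}$-accurate pair.

\subsection{Nearly unbiased statistics within a layer}\label{app:layer}

Condition on an $\epsilon$-accurate pair from earlier folds, with $\epsilon\le n^{-1/5}$, and work on a new fold. Put
\[
\rho_0=N^{-1/2}\log^2n,\qquad\rho=\rho_0+\epsilon\log n .
\]
Fix a \emph{target set} containing a bounded number of nodes. From the other nodes, draw disjoint random groups: two large groups $I_1,I_2$ of size $\lfloor n/4\rfloor$, and $\lfloor(\log n)/4\rfloor$ small groups of size $m=\lfloor n/\log n\rfloor$. Reserve one small group $I_0$. With high probability, for every group $I$, the eigenvalues of $U_I^\top U_I$ and $V_I^\top V_I$ are at least $|I|/2$.

For a pair $e=(i,j)$ with $i,j\notin I$, let
\[
a=\widetilde U_I(\widetilde U_I^\top\widetilde U_I)^{-1}\widetilde U^\top\ee_i,\qquad
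b=\widetilde V_I(\widetilde V_I^\top\widetilde V_I)^{-1}\widetilde V^\top\ee_j,
\]
extended by zero outside $I$. Their entries are $O(1/|I|)$ and sum to one. Moreover, $U^\top(\ee_i-a)$ and $V^\top(\ee_j-b)$ are $O(\epsilon)$. For an array $Z$, define
\[
\Cr_e^I(Z)=\ee_i^\top Zb+a^\top Z\ee_j-a^\top Zb,\qquad
H_e^I(Z)=\begin{cases}a^\top Zb&\text{in the factor model},\\ \Cr_e^I(Z)&\text{in the free model}.\end{cases}
\]
The coefficients of both functionals have bounded absolute sum. For a small group, the squared coefficients of $H_e^I$ sum to $O(\log^2n/N)$. Since $x_e-\Cr_e^I(X)=(\ee_i-a)^\top X(\ee_j-b)$, in every layer
\begin{equation}\label{eq:cross}
|\Cr_e^I(X)-x_e|\le C\epsilon^2,\qquad|H_e^I(X)-x_e|\le C\epsilon .
\end{equation}

\emph{Pilots.} Take $I=I_0$. Fit the block $I\times I$ over matrices with bounded entries of the form $\widetilde U_IC'\widetilde V_I^\top+\iota(\beta\one^\top+\one\alpha^\top)$. This set contains a point entrywise within $C\epsilon$ of the truth. The projections onto the three summand spaces commute, so the projection onto their sum has diagonal at most $C/m^2+2\iota/m\le C\log^2n/N$. By \eqref{eq:fit}, the fit $\widehat X$ has root mean square error $O(\epsilon+N^{-1/2}\log^{3/2}n)=o(\rho)$.

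In the free model, also fit the edges $\{i\}\times I$ over $\{a^\top\widehat X+\mu\one^\top:|\mu|\le C\}$, and the edges $I\times\{j\}$ over $\{\widehat Xb+\mu\one:|\mu|\le C\}$. The vectors $(\ee_i-a)^\top X$ and $X(\ee_j-b)$ are constant up to $O(\epsilon)$. Hence \eqref{eq:fit} again gives error $o(\rho)$.

Let $\tilde x_e$ be $H_e^{I_0}$ applied to the fitted values. With high probability, $|\tilde x_e-x_e|\le\rho$ for all layers of the fold and all $e$ with no endpoint in $I_0$. From now on we condition on the groups and on all edges that meet $I_0$, and we assume this event.

\emph{Working responses.} Put $v_e=(x_e-\tilde x_e)/\rho\in[-1,1]$. Then
\begin{equation}\label{eq:z}
z_e:=\tilde x_e+\frac{y_e-F(\tilde x_e)}{F'(\tilde x_e)}=x_e+\xi_e+Q_e(v_e),\qquad
Q_e(v):=\frac{F(\tilde x_e+\rho v)-F(\tilde x_e)}{F'(\tilde x_e)}-\rho v .
\end{equation}
The variables $\xi_e=\{y_e-F(x_e)\}/F'(\tilde x_e)$ are independent, centered and bounded, and $|Q_e|\le C\rho^2$ on $[-1,1]$.

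Let $\mathcal G$ be a union of small groups other than $I_0$. Call a statistic \emph{$(\mathcal G,e)$-local} if every edge it uses has one endpoint in $\mathcal G$ and the other in $\mathcal G$ or among the endpoints of $e$.

\begin{lemma}\label{lem:local}
There is a constant $g_s$ with the following property. If $\mathcal G$ consists of $g_s$ small groups and $e$ has no endpoint in $I_0\cup\mathcal G$, then there are $(\mathcal G,e)$-local statistics $\widehat Q_e$ and $D_e$ with
\begin{align*}
|\widehat Q_e|&\le C\rho^2,&|\E\widehat Q_e-Q_e(v_e)|&\le C(\rho^s+\rho\epsilon),\\
|D_e|&\le2,&|\E D_e-v_e|&\le C(\rho^s+\epsilon)/\rho .
\end{align*}
\end{lemma}

\begin{proof}
We prove the bounds with $\rho^r$ in place of $\rho^s$, by induction on $r=2,\dots,s$. For $r=2$, take $\widehat Q_e=0$.

Given statistics $\widehat Q$ of order $r$ on $\mathcal G$, take one further small group $I$. Let $D_e$ be $\{H_e^I(z-\widehat Q)-\tilde x_e\}/\rho$, truncated to $[-2,2]$. It is $(\mathcal G\cup I,e)$-local. Before truncation, its mean satisfies the required bound by \eqref{eq:cross} and \eqref{eq:z}. The untruncated variable is $O(1/\rho)$ and equals $v_e+H_e^I(\xi)/\rho+o(1)$. By Hoeffding's inequality, truncation occurs with probability at most $2e^{-c\log^2n}$. It therefore changes the mean by less than any fixed power of $1/n$.

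Now let $r<s$. Since $F^{(s-1)}$ is locally Lipschitz, $Q_e(v)=\sum_{l=2}^{s-1}c_{e,l}\rho^lv^l+O(\rho^s)$ with known bounded $c_{e,l}$. Construct $D_e^{(1)},\dots,D_e^{(s-1)}$ of order $r$ on disjoint unions of groups. They use disjoint sets of edges and are independent. The statistic
\[
\sum_{l=2}^{s-1}c_{e,l}\rho^lD_e^{(1)}\cdots D_e^{(l)}
\]
is local and is $O(\rho^2)$. Its bias for $Q_e(v_e)$ is at most $C\{\rho(\rho^r+\epsilon)+\rho^s\}\le C(\rho^{r+1}+\rho\epsilon)$.
\end{proof}

\subsection{Proof of part 1}\label{app:iter}

For two pairs $e,e'$, take their endpoints as the target set. Apply Lemma~\ref{lem:local} on disjoint unions $\mathcal G,\mathcal G'$ to obtain arrays $\widehat Q,\widehat Q'$. In each layer, set
\[
\hat x_e=\Cr_e^{I_1}(z-\widehat Q),\qquad\hat x'_{e'}=\Cr_{e'}^{I_2}(z-\widehat Q').
\]
These statistics are bounded and use disjoint sets of edges. By \eqref{eq:cross} and \eqref{eq:z}, each has bias $O(\rho^s+\rho\epsilon)$ and an error of sub-Gaussian norm $O(n^{-1/2}+\rho^2)$. The same bounds thus hold for their product as an estimator of $x_ex_{e'}$. With high probability, the average of these products over the fold is within
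\[
C\big\{\rho^s+\rho\epsilon+(n^{-1/2}+\rho^2)\sqrt{\log n/T}\big\}\le C\epsilon_*+o(n^{-1/6})\,\epsilon,
\qquad\epsilon_*:=\sqrt{\frac{\log n}{nT}}+\rho_0^s,
\]
of $|\mathcal T|^{-1}\sum_{t\in\mathcal T}x_{et}x_{e't}$, for all $e,e'$.

Each entry of $\Gamma_M$ is a linear combination of these second moments, with coefficients of absolute sum at most 8. After symmetrization, \eqref{eq:eig} therefore turns an $\epsilon$-accurate pair into a $(C\epsilon_*+n^{-1/6}\epsilon)$-accurate pair. The new accuracy is again at most $n^{-1/5}$. After $6s$ folds it is $O(\epsilon_*)$, because $n^{-s}\le\epsilon_*$. Let $\widetilde\Theta$ be $\sqrt n$ times the leading $k_1$ eigenvectors of the last estimate of $\Gamma_J$. By \eqref{eq:eig}, $\dist(\widetilde\Theta,\Theta)\le C\epsilon_*$. \qed

\subsection{Proof of part 2}\label{app:rational}

Now $(nT)^{-1/2}\le N^{-s/2}n^{-\eta/2}$. By part 1 we may take $\epsilon=C\rho_0^s$, so that $\rho\le2\rho_0$. After rotating $\Theta$ and the $\Lambda_t$, assume $\|\widetilde\Theta-\Theta\|_{2\to\infty}\le\epsilon$. Set
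\[
\nu=2(k_1+2),\quad\zeta=\frac{\min(\eta,1)}{8\nu},\quad k=\lfloor(\zeta\log n)^{1/3}\rfloor,\quad K=k^2+s,\quad B=K2^Ke^{k^3},
\]
and $\Delta=\rho^se^{-k}$. For large $n$ we have $B\le n^{2\zeta}$, and hence
\begin{equation}\label{eq:budget}
B\rho\le e^{-k},\qquad B^\nu\sqrt{\log n/T}\le e^{-k},\qquad B^\nu\sqrt{\log n/(nT)}\le\Delta .
\end{equation}
We will construct an estimator with error $O(\Delta)$.

\emph{Anchors.} Let $\mathcal A$ be a set of $k_1+1$ rows that maximizes $|\det(\widetilde\Theta_{\mathcal A},\one)|$. By the Cauchy--Binet formula this determinant is at least $c$, so the matrix has a bounded inverse. For each $i$, let $a_i$ be the vector supported on $\mathcal A$ with $\one^\top a_i=1$ and $\widetilde\Theta^\top a_i=\tilde\theta_i$. We estimate
\[
\delta_i=\Theta^\top(\ee_i-a_i)=O(\rho^s).
\]
For $i\in\mathcal A$ it is zero, and we set $\hat\delta_i=0$. Fix $i\notin\mathcal A$, and apply Appendix~\ref{app:layer} on the last fold with target set $\mathcal A\cup\{i\}$.

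\emph{Rational weights.} The function $F(x)-\kappa(x-x_0)_+^s$ has a locally Lipschitz $s$th derivative. Therefore, on $[-1,1]$,
\[
Q_e(v)=P_e(v)+\kappa_e\rho^s\Big(\frac{v+v_e^\circ}2\Big)_+^s+O(\rho^{s+1}),
\]
with a known polynomial $P_e$ of degree at most $s$ and known numbers $|\kappa_e|\le C$ and $|v_e^\circ|\le1$. If $|\tilde x_e-x_0|>\rho$, we take $\kappa_e=v_e^\circ=0$. Since $Q_e=O(\rho^2)$, the coefficients of $P_e$ are $O(\rho^2)$. With $p,q$ from Lemma~\ref{lem:rational}, define
\[
q_e(v)=q\Big(\frac{v+v_e^\circ}2\Big),\qquad p_e(v)=P_e(v)q_e(v)+\kappa_e\rho^sp\Big(\frac{v+v_e^\circ}2\Big).
\]
The polynomial $q$ constructed there has degree at most $k^2$, so both have degree at most $K$. Their coefficient norms are at most $e^{k^3}$ and $C\rho^2e^{k^3}$. On $[-1,1]$ we have $q_e\ge1$ and $|Q_e-p_e/q_e|\le C\Delta$.

Take $K$ statistics $D_e^{(1)},\dots,D_e^{(K)}$ from Lemma~\ref{lem:local} on disjoint unions of groups. Each has bias $O(\rho^{s-1})$. Obtain $\hat q_e$ and $\hat p_e$ by replacing every monomial $v^l$ by $D_e^{(1)}\cdots D_e^{(l)}$. Then $|\hat q_e|\le B$ and $|\hat p_e|\le CB\rho^2$. Their biases for $q_e(v_e)$ and $p_e(v_e)$ are $O(B\rho^{s-1})$ and $O(B\rho^{s+1})$. By \eqref{eq:budget},
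\begin{equation}\label{eq:ratio}
\E\hat q_e\ge\tfrac12,\qquad\Big|\frac{\E\hat p_e}{\E\hat q_e}-Q_e(v_e)\Big|\le C\Delta .
\end{equation}

\emph{Weighted contrasts.} For $(t,j,j')\in\mathcal T\times I_1\times I_2$, consider the $\nu$ edges of layer $t$ in $(\mathcal A\cup\{i\})\times\{j,j'\}$. Give each of the $\nu$ positions in this submatrix its own small groups. This requires $\nu Kg_s=o(\log n)$ groups. The pairs $(\hat q_e,\hat p_e)$ of one submatrix are then mutually independent. None of them uses an edge in $(\mathcal A\cup\{i\})\times(I_1\cup I_2)$.

Let $h_e$ be the entries of $(\ee_i-a_i)(\ee_j-\ee_{j'})^\top$. With sums and products over the submatrix, define
\[
\widehat W=\prod_e\hat q_e,\qquad\widehat S=\widehat W\sum_eh_ez_e-\sum_eh_e\hat p_e\prod_{e'\ne e}\hat q_{e'} .
\]
The degree effects cancel, so $\sum_eh_ex_e=b^\top\delta_i$ with $b=\Lambda_t(\phi_j-\phi_{j'})$. The vector $b$ consists of the first $k_1$ coordinates of $(\Theta_{\mathcal A},\one)^{-1}(X_t)_{\mathcal A}(\ee_j-\ee_{j'})$. Substituting $\widetilde\Theta$ and the pilots gives $\tilde b=b+O(\rho)$, which is fixed under our conditioning. By independence, \eqref{eq:z} and \eqref{eq:ratio},
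\begin{equation}\label{eq:moment}
W:=\E\widehat W\ge2^{-\nu},\qquad\E\widehat S=W\{\tilde b^\top\delta_i+O(\Delta)\}.
\end{equation}

\emph{A well-conditioned system.} The weights $W$ can be very unequal, so we average only over triples with similar $\tilde b$. The vectors $\tilde b$ are bounded. The eigenvalue bounds for $I_1$ and for the fold give $\ave(u^\top\tilde b)^2\ge c$ for every unit vector $u$, where the average is over all triples.

Partition a bounded cube containing the $\tilde b$ into cubic cells of a small constant diameter $\sigma$. Call a cell heavy if its share of the triples is at least $\sigma$ divided by the number of cells. The other cells have total share at most $\sigma$. For small $\sigma$, every unit vector $u$ thus has $|u^\top\tilde b|\ge c'$ for some $\tilde b$ in a heavy cell, where $c'$ does not depend on $\sigma$. Choose $k_1$ such points successively, each time with $u$ orthogonal to the previous ones. Their determinant is at least $(c')^{k_1}$ in absolute value. If $\sigma$ is small enough, any choice of one point from each of their cells gives a matrix with bounded inverse.

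Let $\ave_l$ denote the average over the triples in the $l$th selected cell. Define $\hat\delta_i$ by
\begin{equation}\label{eq:system}
\ave_l(\widehat W\tilde b)^\top\hat\delta_i=\ave_l(\widehat S),\qquad l\in[k_1].
\end{equation}
We have $\widehat S=\widehat W\sum_eh_e\xi_e+O(B^\nu\rho^2)$. Consider $n^{-2}$ times the sum of $\widehat S$ over the triples of one layer in one cell. Given all $\hat q_e,\hat p_e$, it is a combination of $O(n)$ independent variables $\xi_e$ with coefficients $O(B^\nu/n)$, plus $O(B^\nu\rho^2)$. Its sub-Gaussian norm is therefore $O(B^\nu n^{-1/2})$. The layers are independent, and each selected cell contains at least $cn^2T$ triples. By \eqref{eq:budget} and $|\widehat W|\le B^\nu$, with high probability
\[
\ave_l(\widehat S)=\ave_l(\E\widehat S)+O(\Delta),\qquad\ave_l(\widehat W\tilde b)=\ave_l(W\tilde b)+O(e^{-k}).
\]
Divide \eqref{eq:system} by $\ave_l(W)$, and put $\bar b_l=\ave_l(W\tilde b)/\ave_l(W)$. By \eqref{eq:moment},
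\[
\{\bar b_l+O(e^{-k})\}^\top\hat\delta_i=\bar b_l^\top\delta_i+O(\Delta).
\]
The weights are positive, so $\bar b_l$ lies in the $l$th cell and the system has a bounded inverse. Since $e^{-k}\|\delta_i\|=O(\Delta)$, we conclude that $\|\hat\delta_i-\delta_i\|\le C\Delta$ for all $i$, with high probability.

\emph{Normalization.} Set $\theta_i^\circ=\tilde\theta_i+\hat\delta_i$. Then
\[
\theta_i^\circ=\theta_i+(\widetilde\Theta-\Theta)^\top a_i+O(\Delta).
\]
The vector $a_i$ is an affine function of $\tilde\theta_i$, with bounded coefficients that do not depend on $i$. Evaluating that function at $\theta_i$ changes the right side by $O(\epsilon^2)=O(\Delta)$. Hence, row by row,
\[
\Theta^\circ=\Theta(I_{k_1}+E)+\one\gamma^\top+O(\Delta)
\]
for a matrix $E=O(\epsilon)$ and a vector $\gamma$. Define $\widehat\Theta=J\Theta^\circ(\Theta^{\circ\top}J\Theta^\circ/n)^{-1/2}$. Then $\|\widehat\Theta-\Theta R\|_{2\to\infty}\le C\Delta$, where $R$ is the orthogonal polar factor of $I_{k_1}+E$. Finally,
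\[
C\Delta\le CN^{-s/2}(\log n)^{2s}e^{-k}\le N^{-s/2}e^{-c(\log n)^{1/3}}
\]
for large $n$. \qed

\begin{thebibliography}{99}

\bibitem[Bonhomme et al.(2024)]{bonhomme2024}
Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

\bibitem[Cai and Low(2011)]{cai2011}
Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39:1012--1041.

\bibitem[Chamberlain(2010)]{chamberlain2010}
Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica}, 78:159--168.

\bibitem[Davenport et al.(2014)]{davenport2014}
Davenport, M. A., Plan, Y., van den Berg, E., and Wootters, M. (2014). 1-bit matrix completion. \emph{Information and Inference}, 3:189--223.

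\bibitem[Dhaene and Weidner(2023)]{dhaene2023}
Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

\bibitem[Fan(1953)]{fan1953}
Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39:42--47.

\bibitem[Graham(2017)]{graham2017}
Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica}, 85:1033--1063.

\bibitem[He et al.(2025)]{he2025}
He, Y., Sun, J., Tian, Y., Ying, Z., and Feng, Y. (2025). Semiparametric modeling and analysis for longitudinal network data. \emph{Annals of Statistics}. arXiv:2308.12227.

\bibitem[Lepski et al.(1999)]{lepski1999}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253.

\bibitem[Liu et al.(2026)]{liu2026}
Liu, Z., Xu, G., and Zhang, H. (2026). Unfolding and fusion: Debiased inference for generalized multilayer latent space models. arXiv:2602.19129.

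\bibitem[Mackey et al.(2018)]{mackey2018}
Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. In \emph{International Conference on Machine Learning}.

\bibitem[Nemirovski(2000)]{nemirovski2000}
Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Mathematics 1738. Springer.

\bibitem[Newman(1964)]{newman1964}
Newman, D. J. (1964). Rational approximation to $|x|$. \emph{Michigan Mathematical Journal}, 11:11--14.

\bibitem[Neyman and Scott(1948)]{neyman1948}
Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32.

\bibitem[Trefethen et al.(2021)]{trefethen2021}
Trefethen, L. N., Nakatsukasa, Y., and Weideman, J. A. C. (2021). Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. \emph{Numerische Mathematik}, 147:227--254.

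\bibitem[Waterman and Lindsay(1996)]{waterman1996}
Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika}, 83:1--13.

\bibitem[Wu and Yang(2016)]{wu2016}
Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62:3702--3720.

\bibitem[Xie and Huang(2026)]{xie2026}
Xie, F. and Huang, H.-H. (2026). Subspace inference for multilayer latent space networks: Intrinsic geometry and one-step estimator. arXiv:2611.26985.

\bibitem[Zhang et al.(2020)]{zhang2020}
Zhang, X., Xue, S., and Zhu, J. (2020). A flexible latent space model for multilayer networks. In \emph{International Conference on Machine Learning}.

\end{thebibliography}

\end{document}
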